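\documentclass[10pt, letterpaper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}
\setlist{itemsep=0pt,parsep=2pt,topsep=2pt}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\I{\mathcal{I}}
\def\F{\mathcal{F}}
\def\S{\mathcal{S}}
\def\A{\mathcal{A}}
\def\T{\mathcal{T}}
\def\tm{t_{\min}}

\begin{document}

\title{Average-reward reinforcement learning in semi-Markov decision processes under total asynchrony}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-1cm}

\noindent{\bf Abstract:}
Discounted Q-learning converges under total asynchrony: any update order, any Robbins--Monro stepsizes, and unbounded communication delays. We obtain the same guarantee for the average-reward criterion, in every finite semi-Markov decision process (SMDP). Our algorithm, reflected Q-learning, stores five numbers per state-action pair and uses no model knowledge, time stamps, or waiting. Almost surely, it converges to the optimal reward rate and to a single, deterministic solution of the multichain optimality equations, and its greedy policies are eventually optimal. If the optimal reward rate is constant, as in weakly communicating SMDPs, an update needs only the entries of the current pair and the sampled next state. We also show that a new algorithm is necessary. In a six-state communicating example, relative value iteration (RVI) Q-learning fails under total asynchrony, however the reward rate is estimated.

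\section{Introduction}

Q-learning \cite{WaD92} places very few demands on how its data arrive. For discounted Markov decision processes (MDPs), Tsitsiklis \cite{Tsi94} proved almost sure (a.s.)\ convergence provided that the stepsizes of each state-action pair satisfy the Robbins--Monro conditions and that old information is eventually discarded. Some pairs may be updated arbitrarily more often than others, and delays may be unbounded. This regime is called \emph{total asynchrony} \cite{BeT89}. It accommodates vanishing exploration, prioritized planning, and uncoordinated parallel workers. The guarantee extends to stochastic shortest path problems \cite{YuB13}. The subject of this paper is whether it can be had under the average-reward criterion.

The principal average-reward counterpart of Q-learning is RVI Q-learning, due to Abounadi, Bertsekas, and Borkar \cite{ABB01}. It was broadened in \cite{WNS21} and analyzed for weakly communicating problems in \cite{WYS24}. Our starting point is the work of Yu, Wan, and Sutton \cite{YWS25b}, who proved convergence of a general form of this algorithm in weakly communicating SMDPs. With further stepsize restrictions, they obtained convergence to one solution of the average-reward optimality equation (AOE), which depends on the sample path. Their analysis rests on asynchronous stochastic approximation (SA) in the Borkar--Meyn framework \cite{Bor98,BoM00,YWS25a} and requires \emph{partial asynchrony}: each pair receives a positive fraction of the updates, and cumulative stepsizes are asymptotically balanced. They point out that this requirement is crucial, since the mappings involved are not contractions, and they leave communication delays for future work.

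Related work has advanced in other directions. Yu and Heidt \cite{YuH26} treat multichain MDPs with a known transition graph by running RVI Q-learning on communicating subsystems. They obtain optimal policies and approximate solutions of the full multichain AOE, under partial asynchrony. Differential temporal-difference learning with stepsizes indexed by global time converges in some cases \cite{BWZ26} and diverges in others \cite{AnZ26}. Finite-sample bounds are available for synchronous sampling or a fixed behavior policy \cite{CCSW26,CWCS26,KCSB26}, including for methods based on discounted approximations \cite{JWL26,JGZB24}. If one state is reached under every policy, the problem can be transformed exactly into a discounted one \cite{FeH19}, but the transformation requires information on hitting times. To our knowledge, no average-reward Q-learning algorithm has been shown to converge under the conditions of \cite{Tsi94}, even for communicating MDPs.

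We construct such an algorithm for all finite SMDPs. Our contributions are the following:
\begin{itemize}[leftmargin=0.75cm]
\item[(i)] We introduce reflected Q-learning and prove that, under total asynchrony and finite second moments, it converges a.s.\ to the optimal reward rate and to an exact solution of the AOE (Thm.~\ref{thm-main}). No communication structure is assumed. The limit depends only on the SMDP, and greedy policies are optimal after finitely many iterations.
\item[(ii)] When the optimal reward rate is constant, we prove the same result for a local version that reads only the current pair and the next state. Hence an agent in a communicating SMDP may let its exploration vanish at any rate, provided that it tries each pair infinitely often, and it then earns the optimal reward rate while learning (Cor.~\ref{cor-online}).
\item[(iii)] We show that no form of RVI Q-learning has this guarantee, even if it is told the optimal reward rate (Thm.~\ref{thm-neg}). Failure can occur without noise or delays, while each pair receives at least $n/\ln n$ of the first $n$ updates.
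\end{itemize}

Two ideas drive the construction. First, the reward rate is estimated without feedback from the value estimates, as a ratio of two tables whose errors can be controlled for any update order. Second, the contraction missing from the AOE is replaced by a vanishing push against a barrier. The strength of the push is itself learned, so that it dominates the noise on every admissible schedule. Rem.~\ref{rmk-credit} describes the origins of the ingredients.

Section~\ref{sec-sa} specifies the asynchronous framework and proves a noise bound. Section~\ref{sec-alg} reviews SMDPs, presents the algorithm, and states the results. Section~\ref{sec-prf} contains their proofs, and Sec.~\ref{sec-disc} discusses limitations.

\smallskip
\noindent{\bf Notation:} We write $a\vee b$ and $a\wedge b$ for the larger and the smaller of two numbers, and $a^+ := a\vee 0$. Inequalities and limits of vectors are componentwise, and $\|\cdot\|$ is the maximum norm.

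\section{Totally Asynchronous SA: Assumptions \& a Noise Bound}\label{sec-sa}

\subsection{Setup and Key Lemma}

Let $\I$ be a finite set and $\{\F_n\}_{n\ge0}$ a filtration. Each component $i\in\I$ holds a vector $x_n(i)$, called its \emph{record}. Starting from a deterministic $x_0$, the records evolve by
\begin{equation}\label{eq-sa}
 x_{n+1}(i)=(1-\alpha_n(i))\,x_n(i)+\alpha_n(i)\,z_n(i),\qquad i\in\I .
\end{equation}
We call $z_n(i)$ the \emph{target} of the update. It is computed from the component's own record and stepsize, a new sample, and possibly outdated records $x_{\sigma_n(i,j)}(j)$, $j\in\I$. A component that is idle at iteration $n$ has $\alpha_n(i)=0$.

\begin{assumption}[Stepsizes]\label{cond-ss}
Each $\alpha_n(i)\in[0,1]$ is $\F_n$-measurable, and a.s.\ $\sum_n\alpha_n(i)=\infty$ and $\sum_n\alpha_n(i)^2<\infty$ for all $i\in\I$.
\end{assumption}

\begin{assumption}[Delays]\label{cond-del}
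Each $\sigma_n(i,j)\in\{0,\dots,n\}$ is $\F_n$-measurable, and a.s.\ $\sigma_n(i,j)\to\infty$ for all $i,j\in\I$.
\end{assumption}

Under Assum.~\ref{cond-ss}, averaged noise vanishes, but it can do so arbitrarily slowly. The next lemma bounds it by a quantity that an algorithm can compute. We use the following case of the Robbins--Siegmund theorem \cite{RoS71}: if $U_n,\chi_n$ are finite, nonnegative, and adapted, $\E[U_{n+1}\mid\F_n]\le U_n+\chi_n$, and $\sum_n\chi_n<\infty$ a.s., then $U_n$ has a finite limit a.s.

\begin{lemma}\label{lem-sn}
Let $\alpha_n\in[0,1]$ be $\F_n$-measurable with $\sum_n\alpha_n^2<\infty$ a.s. Let $\xi_{n+1}$ and $\zeta_{n+1}\ge1$ be $\F_{n+1}$-measurable, and suppose that for a constant $c$, on $\{\alpha_n>0\}$,
\[
 \E[\xi_{n+1}\mid\F_n]=0,\qquad \xi_{n+1}^2\le c\,\zeta_{n+1},\qquad \E[\zeta_{n+1}\mid\F_n]\le c .
\]
Starting from $W_0=0$ and a constant $V_0>0$, define
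\[
 W_{n+1}=(1-\alpha_n)W_n+\alpha_n\xi_{n+1},\qquad V_{n+1}=(1-\alpha_n)V_n+\alpha_n^2\zeta_{n+1}.
\]
Then a.s.\ $\sup_n W_n^4/V_n<\infty$ and $\sum_n\alpha_n^2\zeta_{n+1}<\infty$. If also $\sum_n\alpha_n=\infty$ a.s., then $V_n\to0$ a.s.
\end{lemma}

\begin{proof}
All $V_n$ are positive. Put $U_n:=W_n^4/V_n$. For fixed $n$, write $\alpha=\alpha_n$ and
\[
 a:=(1-\alpha)W_n,\qquad d:=(1-\alpha)V_n+\alpha^2,\qquad y:=a^2/d,\qquad x:=\alpha\xi_{n+1}.
\]
Then $V_{n+1}\ge d>0$ and $x^2\le cV_{n+1}$. Since $4ax^3\le 2a^2x^2+2x^4$,
\[
 (a+x)^4\le (a^4+4a^3x+8a^2x^2)+3x^4 .
\]
The expression in parentheses equals $a^2((a+2x)^2+4x^2)\ge0$. Hence
\[
 U_{n+1}\le (a^4+4a^3x+8a^2x^2)/d+3cx^2 .
\]
If $\alpha<1$, then $U_n\ge a^4/(d-\alpha^2)\ge a^4/d+\alpha^2y^2$. The inequality between the outer terms also holds if $\alpha=1$, since then $a=0$. As $a$ and $d$ are $\F_n$-measurable and $\E[x^2\mid\F_n]\le c^2\alpha^2$, we obtain
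\[
 \E[U_{n+1}\mid\F_n]\le U_n+\alpha^2(-y^2+8c^2y+3c^3)\le U_n+(16c^4+3c^3)\alpha^2 .
\]
The Robbins--Siegmund theorem, applied to $U_n$ and to $\sum_{k<n}\alpha_k^2\zeta_{k+1}$, gives the first two assertions. The last follows from $V_n\le V_k\prod_{l=k}^{n-1}(1-\alpha_l)+\sum_{l\ge k}\alpha_l^2\zeta_{l+1}$ by letting $n\to\infty$ and then $k\to\infty$.
\end{proof}

\subsection{Remarks on the Required Conditions}

Assumptions~\ref{cond-ss} and~\ref{cond-del} are the stepsize and delay conditions of \cite{Tsi94}. They impose no relation between different components. Stepsizes need not be monotone and may depend on the whole past. Delays may be unbounded, and messages may arrive out of order, since $\sigma_n(i,j)$ need not increase with $n$. In comparison, \cite[Assums.~2.3 and 2.4]{YWS25b} require a common, regular stepsize sequence indexed by update counts, update frequencies bounded away from zero, and a balance condition, in a setting without delays.

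A system with time stamps and barriers can emulate a synchronous algorithm by waiting for its slowest component \cite{Awe85}. The algorithm below uses neither. It applies every sample at once, with the given stepsize, to whichever records are at hand.

\section{Reflected Q-Learning in Average-Reward SMDPs}\label{sec-alg}

We first recall the optimality equations and single out one of their solutions (Sec.~\ref{sec-smdp}). We then define the algorithm (Sec.~\ref{sec-form}) and state our results (Sec.~\ref{sec-res}).

\subsection{Average-Reward SMDPs and a Canonical Solution}\label{sec-smdp}

Let $\S$ and $\A$ be finite sets of states and actions, and let $\I:=\S\times\A$. Taking action $a$ at state $s$ produces a next state $S$, a holding time $\tau\ge0$, and a reward $R$. Their joint law is $\mathbb P_i$, where $i=(s,a)$, and $\E_i$ is the corresponding expectation. An MDP is the case $\tau\equiv1$. Our only model condition is equivalent to \cite[Assum.~3.1]{YWS25b}.

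\begin{assumption}[SMDP model]\label{cond-smdp}
For all $i\in\I$, $\mathbb P_i(\tau>0)>0$ and $\E_i[\tau^2+R^2]<\infty$.
\end{assumption}

Let $r_i:=\E_i[R]$, $t_i:=\E_i[\tau]$, and $\tm:=\min_i t_i>0$. The reward rate of a policy from state $s$ is the limit inferior, as $t\to\infty$, of its expected total reward up to time $t$ divided by $t$. Let $g(s)$ be the supremum of this rate over all history-dependent randomized policies. A policy is \emph{optimal} if it attains $g(s)$ for every $s$. Define
\[
 g_i:=\E_i[g(S)],\qquad \A_*(s):=\{a\in\A\mid g_{(s,a)}=g(s)\},\qquad \bar r_i:=r_i-t_ig_i,
\]
and for $q\in\R^\I$, let $v_q(s):=\max_{a\in\A_*(s)}q(s,a)$. In terms of state-action values, the multichain AOE is
\begin{equation}\label{eq-aoe}
 g(s)=\max_{a\in\A}g_{(s,a)}\quad(s\in\S),\qquad q=\T(q),\quad\text{where}\quad \T(q)(i):=\bar r_i+\E_i[v_q(S)].
\end{equation}
We use three classical facts \cite{DeF68,ScF78,Yus82}. The function $g$ satisfies the first equation. The second equation has a solution. For any solution $q$, a stationary policy that chooses at each $s$ a maximizer of $q(s,\cdot)$ over $\A_*(s)$ is optimal.

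In a weakly communicating SMDP, $g$ is constant. Whenever $g$ is constant, $\A_*(s)=\A$ and \eqref{eq-aoe} is the single equation studied in \cite{YWS25b}.

Adding a constant to a solution $q$ gives another solution, and there may be further degrees of freedom \cite{ScF78}. We select one solution by means of the capped operator
\[
 \T_0(q)(i):=\bar r_i+\E_i[\,0\wedge v_q(S)\,].
\]

\begin{prop}\label{prp-sol}
There are unique vectors $L^*,Q^*\in\R^\I$ such that:
\begin{itemize}[leftmargin=0.75cm]
\item[\rm(i)] $L^*=\T_0(L^*)$, and $q\le\T_0(q)$ implies $q\le L^*$.
\item[\rm(ii)] $Q^*=\T(Q^*)\ge L^*$, and if $q\ge L^*$ and $q\ge\T(q)$, then $q\ge Q^*$.
\end{itemize}
\end{prop}

\begin{proof}
Both operators are monotone and continuous, and $\T_0(q)\le\bar r$ for all $q$. Hence $\T_0^k(\bar r)$ is nonincreasing in $k$ and dominates every $q$ with $q\le\T_0(q)$. Any nonpositive solution of the AOE is such a $q$. The sequence therefore has a finite limit $L^*$, which satisfies (i).

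Since $L^*=\T_0(L^*)\le\T(L^*)$, the sequence $\T^k(L^*)$ is nondecreasing. It is dominated by every $q\ge L^*$ with $q\ge\T(q)$, in particular by a sufficiently large solution of the AOE. Its limit $Q^*$ satisfies (ii). The extremal properties give uniqueness.
\end{proof}

\subsection{Reflected Q-Learning: Formulation}\label{sec-form}

The record of a pair $i$ consists of five numbers,
\[
 x_n(i)=\big(M_n(i),\,H_n(i),\,Y_n(i),\,L_n(i),\,Q_n(i)\big),
\]
and its reward-rate estimate is $G_n(i):=Y_n(i)/H_n(i)$. We start with $M_0=H_0\equiv1$ and arbitrary $Y_0,L_0,Q_0$. Fix any $\eta>0$ and $\beta\in(0,\frac14)$.

An update of $i$ at iteration $n$ uses the stepsize $\alpha=\alpha_n(i)>0$ and a sample $(S,\tau,R)$. The sample is $\F_{n+1}$-measurable and, on $\{\alpha_n(i)>0\}$, has conditional law $\mathbb P_i$ given $\F_n$. A hat marks a value as it is read in this update: $\hat Z(j):=Z_{\sigma_n(i,j)}(j)$ for any process $Z$. The update computes
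\begin{gather*}
 m:=\alpha\vee M_n(i)\vee\max_{j\in J}\hat M(j),\qquad b:=\eta(1+\tau)m^\beta,\qquad \rho:=\max_{a\in\A}\hat G(S,a),\\
 B:=\{a\in\A\mid \hat G(S,a)\ge\rho-m^\beta\},\qquad \ell:=0\wedge\max_{a\in B}\hat L(S,a).
\end{gather*}
Here $J=\{S\}\times\A$ in the \emph{local version} of the algorithm, and $J=\I$ in the \emph{global version}. The record is then updated by \eqref{eq-sa} with the targets
\begin{equation}\label{eq-alg}
\begin{aligned}
 \text{for }M:&\quad \frac{m}{1+\tau m}+\alpha(1+\tau^2+R^2),\\
 \text{for }H:&\quad \tau+1/m,\\
 \text{for }Y:&\quad R+\rho/m,\\
 \text{for }L:&\quad R-G_n(i)\,\tau+\ell+b,\\
 \text{for }Q:&\quad R-G_n(i)\,\tau+\big(\ell\vee\max_{a\in B}\hat Q(S,a)\big)-b .
\end{aligned}
\end{equation}
The entries of $M$ and $H$ stay positive, so the algorithm is well defined. The targets involve neither the iteration number nor any update count.

The tables have the following roles.
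\begin{itemize}[leftmargin=0.45cm]
\item $M$ measures uncertainty. A pair inherits the largest uncertainty it reads, reduces it slightly, and adds a term for its own sampling noise.
\item $Y$ and $H$ are the reward and duration of a fictitious episode: one real transition, followed by $1/m$ time units at the best rate available at the next state. The rates read there are backed by durations of at least $1/m$, which prevents their errors from being amplified.
\item $L$ is pushed upward by the margin $b$ against the cap $0$. This selects $L^*$, the greatest fixed point of $\T_0$.
\item $Q$ is pushed downward by $b$ against the floor $\ell$. This selects $Q^*$, the least AOE solution above $L^*$.
\end{itemize}

\begin{remark}[On the ingredients]\label{rmk-credit}
Recovering the reward rate from value iteration with a growing horizon is classical; see, e.g., Hordijk and Tijms \cite{HoT75}. Propagating a numerator and a denominator separately is the idea of push-sum averaging \cite{KDG03}. Identifying $\A_*$ through a vanishing tolerance goes back to Federgruen and Schweitzer \cite{FeS84}. Value iteration with a one-sided barrier is used for energy games \cite{BCD11}. The margin is related to optimism bonuses \cite{JABJ18} and to the selection of a fixed point by a vanishing perturbation \cite{Hal67}. Lemma~\ref{lem-sn} is an elementary instance of self-normalization \cite{dKL04}, and subtracting averaged noise from the iterates is a device of \cite{Tsi94}. What we add is the coupling of weights and margins through $M$, with the comparison arguments that make it work under total asynchrony. \qed
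\end{remark}

\subsection{Convergence Results}\label{sec-res}

Call an action \emph{greedy} at state $s$ and iteration $n$ if it maximizes $Q_n(s,\cdot)$ over
\[
 B_n(s):=\Big\{a\in\A \;\Big|\; G_n(s,a)\ge\max_{a'}G_n(s,a')-\max_{a'}M_n(s,a')^\beta\Big\}.
\]

\begin{theorem}\label{thm-main}
Let Assums.~\ref{cond-ss}, \ref{cond-del}, and~\ref{cond-smdp} hold. Consider the global version of reflected Q-learning or, if $g$ is constant, either version. Then almost surely:
\begin{itemize}[leftmargin=0.8cm]
\item[\rm(i)] $M_n\to0$, and $|G_n(i)-g_i|\le K M_n(i)^{1/4}$ for all $n$ and $i$, with a finite random constant $K$. In particular, $\max_aG_n(s,a)\to g(s)$ for all $s\in\S$.
\item[\rm(ii)] $L_n\to L^*$ and $Q_n\to Q^*$.
\item[\rm(iii)] For all sufficiently large $n$, every stationary policy that chooses actions greedy at iteration $n$ is optimal.
\end{itemize}
\end{theorem}

The limit $Q^*$ solves the AOE and does not depend on the initial values, the schedule, or the sample path.

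Partial asynchrony obliges an agent that learns from its own trajectory to take every suboptimal action a positive fraction of the time. Theorem~\ref{thm-main} allows behavior that is greedy in the limit, as considered for discounted problems in \cite{SJLS00}. Below, $\nu(n,i)$ is the number of updates of $i$ before iteration $n$. An SMDP is \emph{communicating} if each state can be reached from each other state under some policy.

\begin{cor}\label{cor-online}
Let the SMDP be communicating and satisfy Assum.~\ref{cond-smdp}. Run the local version without delays along a trajectory $(s_n,a_n,\tau_{n+1},R_{n+1})_{n\ge0}$, updating $i=(s_n,a_n)$ with stepsize $\bar\alpha_{\nu(n,i)}$, where $\bar\alpha_k\in(0,1]$, $\sum_k\bar\alpha_k=\infty$, and $\sum_k\bar\alpha_k^2<\infty$. Suppose that a.s.\ every pair is visited infinitely often and the fraction of non-greedy decisions tends to $0$. Then
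\[
 \frac{R_1+\dots+R_n}{\tau_1+\dots+\tau_n}\to g\quad\text{a.s.}
\]
\end{cor}

For example, the agent may act greedily except at the $k^2$-th visit to each state, $k\ge1$, where it takes the actions in rotation. The set of states visited infinitely often is then a.s.\ closed under all actions, so it equals $\S$.

Our second theorem explains why we depart from relative value iteration. For an MDP, consider any iteration that updates the pairs in a set $\I_n\subset\I$ by
\begin{equation}\label{eq-rvi}
 Q_{n+1}(i)=Q_n(i)+\bar\alpha_{\nu(n,i)}\Big(R-\rho_n+\max_aQ_n(S,a)-Q_n(i)\Big),\qquad i\in\I_n,
\end{equation}
where $\rho_n$ is a scalar. RVI Q-learning is the case $\rho_n=f(Q_n)$, for any of the functions $f$ in \cite{ABB01,WNS21,YWS25b}. The choice $\rho_n=g$ is also included.

\begin{theorem}\label{thm-neg}
There is a deterministic communicating MDP with six states for which the following holds. For every sequence $\bar\alpha_k\in(0,1]$ with $\sum_k\bar\alpha_k=\infty$, there is a deterministic schedule $\{\I_n\}$, updating each pair infinitely often, such that for $Q_0=0$ and every real sequence $\{\rho_n\}$, iteration \eqref{eq-rvi} satisfies, for infinitely many $n$:
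\begin{itemize}[leftmargin=0.75cm]
\item[\rm(i)] $\|Q_n-q\|\ge\frac34$ for every solution $q$ of the AOE.
\item[\rm(ii)] No stationary policy that maximizes $Q_n(s,\cdot)$ at every state $s$ is optimal.
\end{itemize}
If $\bar\alpha_k=\frac1{k+1}$, the schedule can be chosen with $\nu(n,i)\ge n/\ln n$ for all $i$ and all large $n$.
\end{theorem}

\section{Convergence Proofs}\label{sec-prf}

\subsection{Proof of Theorem~\ref{thm-main}}

The proof follows the order in which the tables depend on one another. We treat $M$ in Sec.~\ref{sec-M}, the ratio $Y/H$ in Sec.~\ref{sec-G}, and $L$ and $Q$ in Sec.~\ref{sec-LQ}.

Throughout, $\alpha,S,\tau,R,m,b,\rho,B,\ell$ refer to an update of pair $i$ at iteration $n$, and $w:=1/m$. We say that a process $Z$ \emph{has target} $z$ if $Z_{n+1}(i)=(1-\alpha)Z_n(i)+\alpha z$ at each update, with $Z_{n+1}(i)=Z_n(i)$ when $i$ is idle. Targets add when processes are added, and a constant process is its own target. The word `eventually' means at all updates with $n$ sufficiently large. After discarding null sets, we argue on a fixed sample path. The letter $K$ denotes finite constants that may depend on the path and change between occurrences.

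\subsubsection{The Noise and the Uncertainty Table}\label{sec-M}

Let $\mathcal L$ be the finite-dimensional space of functions
\[
 f(S,\tau,R)=h(S)+c_1\tau+c_2(\tau\wedge1)+c_3R,\qquad h\in\R^\S,\quad c_1,c_2,c_3\in\R .
\]
For $f\in\mathcal L$, let $W^f$ start from $0$ and have target $f(S,\tau,R)-\E_i[f]$. Put $\zeta:=1+\tau^2+R^2$, and let $V$ start from $1$ and have target $\alpha\zeta$.

\begin{lemma}\label{lem-noise}
Almost surely, for every $i$, the sum of $\alpha^2\zeta$ over the updates of $i$ is finite, $V_n(i)\to0$, and the following hold simultaneously for all $f\in\mathcal L$:
\begin{itemize}[leftmargin=0.75cm]
\item[\rm(i)] $|W^f_n(i)|\le KV_n(i)^{1/4}$ for all $n$, with $K$ depending on $f$.
\item[\rm(ii)] If the target of a process $Z$ at $i$ is eventually at most $f(S,\tau,R)$, then $\limsup_nZ_n(i)\le\E_i[f]$. The analogous statement holds for lower bounds and $\liminf$.
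\end{itemize}
\end{lemma}

\begin{proof}
Apply Lem.~\ref{lem-sn} to $\xi=f-\E_i[f]$ for each $f$ in a basis of $\mathcal L$. This proves the first assertions and, by linearity, part (i). In (ii), the process $Z-W^f$ eventually has target at most $\E_i[f]$. Its limit superior is at most $\E_i[f]$ because $\sum_n\alpha_n(i)=\infty$, and $W^f_n(i)\to0$ by (i).
\end{proof}

Since one null set serves for all $f$, we may apply the lemma to functions $f$ that depend on the sample path.

\begin{lemma}\label{lem-M}
For all $n$ and $i$, $M_n(i)\ge V_n(i)$ and $M_n(i)\ge1/H_n(i)$. Almost surely, $M_n\to0$. Consequently, $H_n(i)\to\infty$, and $m\to0$ along the updates.
\end{lemma}

\begin{proof}
The process $M-V$ starts from $0$ and has the positive target $m/(1+\tau m)=1/(\tau+w)$, so $M\ge V$. The second inequality follows by induction from the convexity of $1/x$:
\[
 M_{n+1}(i)\ge\frac{1-\alpha}{H_n(i)}+\frac{\alpha}{\tau+w}\ge\frac1{H_{n+1}(i)} .
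\]

At each iteration, $\max_{k\le n,\,j\in\I}M_k(j)$, which is at least $1$, increases by at most the sum of the terms $\alpha^2\zeta$ of that iteration. Thus $M$ is bounded, by Lem.~\ref{lem-noise}. Let $\mu_0:=\max_i\limsup_nM_n(i)$ and take $\mu>\mu_0$. Since $\alpha_n(i)\to0$ and $\sigma_n(i,j)\to\infty$, eventually $m\le\mu$. The target of $M-V$ is then at most
\[
 \frac{\mu}{1+(\tau\wedge1)\mu}\le\mu-\frac{\mu^2}{1+\mu}\,(\tau\wedge1).
\]
Applying Lem.~\ref{lem-noise}(ii) and letting $\mu\downarrow\mu_0$ gives $\mu_0\le\mu_0-\frac{\mu_0^2}{1+\mu_0}\min_i\E_i[\tau\wedge1]$. The minimum is positive, so $\mu_0=0$.
\end{proof}

In both versions of the algorithm, these lemmas imply that
\begin{equation}\label{eq-read}
 w\le\hat H(S,a)\quad\text{and}\quad|\hat W^f(S,a)|\le Km^{1/4}\qquad\text{for all }a\in\A .
\end{equation}

\subsubsection{Convergence of the Reward-Rate Estimates}\label{sec-G}

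Let $\tilde H$ start from $1$ and have target $w+t_i$. It is positive, and $H-\tilde H=W^f$ for $f=\tau$. Hence $H_n-\tilde H_n\to0$ and $\tilde H_n(i)\to\infty$.

Call a pair $j$ \emph{branching} if $g(S)$ is not $\mathbb P_j$-a.s.\ constant. There are no such pairs when $g$ is constant. In general, they contribute noise of order $w$, which we control with the function
\[
 \psi(s):=\big(1+g(s)-\min\nolimits_{s'}g(s')\big)^{1/2}\ge1,\qquad \psi_j:=\E_j[\psi(S)].
\]
Jensen's inequality and the first equation in \eqref{eq-aoe} give
\begin{equation}\label{eq-psi}
 \psi_j\le\psi(s)\quad\text{for }j=(s,a),\ \text{with strict inequality if $j$ is branching.}
\end{equation}
For $h\in\{g,\psi\}$, let $N^h$ start from $0$ and have target $(w+t_i)(h(S)-h_i)$.

\begin{lemma}\label{lem-N}
Almost surely, $N^h_n(i)=0$ for all $n$ if $i$ is not branching, and $|N^h_n(i)|\le K\tilde H_n(i)^{3/4}$ for all $n$ if $i$ is branching.
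\end{lemma}

\begin{proof}
The first claim is immediate. If $i$ is branching, then $g$ is not constant, so the global version is in use and $w$ is $\F_n$-measurable. We suppress the argument $i$. Define
\[
 \alpha'_n:=\alpha(w+t_i)/\tilde H_{n+1}\in[0,1],
\]
with $\alpha_n'=0$ when $i$ is idle. This stepsize is $\F_n$-measurable, and $(1-\alpha_n')\tilde H_{n+1}=(1-\alpha)\tilde H_n$. Therefore
\[
 \frac{N^h_{n+1}}{\tilde H_{n+1}}=(1-\alpha_n')\frac{N^h_n}{\tilde H_n}+\alpha'_n\,(h(S)-h_i).
\]
Since $w\le1/M_n\le H_n$, eventually $w+t_i\le2\tilde H_n$. Then $\tilde H_{n+1}\ge(w+t_i)/2$, and so $\alpha_n'\le2\alpha$. Lemma~\ref{lem-sn} thus applies with stepsizes $\alpha_n'$ and $\zeta\equiv1$. It gives $(N^h_n/\tilde H_n)^4\le KV_n'$, where $V_0'=1$ and $V'_{n+1}=(1-\alpha_n')V_n'+(\alpha_n')^2$.

With respect to the original stepsizes, the product $\tilde HV'$ has target $\alpha_n'(w+t_i)$. Eventually this is at most $2\alpha(w+t_i)\le2(1+t_i)$, because $m\ge\alpha$. Hence $V_n'\le K/\tilde H_n$, and the claim follows.
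\end{proof}

The next proposition completes the proof of Thm.~\ref{thm-main}(i).

\begin{prop}\label{prp-G}
Almost surely, $|G_n(i)-g_i|\le KM_n(i)^{1/4}$ for all $n$ and $i$.
\end{prop}

\begin{proof}
Write $v^*:=v_{Q^*}$, $c:=\|Q^*\|$, and $X_n(i):=Y_n(i)-g_iH_n(i)$. The function
\[
 f_i:=R-g_i\tau-t_i(g(S)-g_i)+v^*(S)
\]
belongs to $\mathcal L$, and $\E_i[f_i]=Q^*(i)$ by the AOE. Set $W_n(i):=W_n^{f_i}(i)$ and
\[
 D_n(i):=X_n(i)-Q^*(i)-W_n(i)-N^g_n(i),\qquad \Psi_n(i):=\psi_i\tilde H_n(i)+N^\psi_n(i).
\]
Combining the targets of these processes shows that
\begin{equation}\label{eq-targets}
 D\ \text{has target}\ w(\rho-g(S))-v^*(S),\qquad \Psi\ \text{has target}\ (w+t_i)\psi(S).
\end{equation}
In particular, $0<\Psi_n(i)\le\|\psi\|\tilde H_n(i)$. We will find $\Lambda<\infty$ such that
\begin{equation}\label{eq-ind}
 |D_n(i)|\le c+\Lambda\Psi_n(i)^{3/4}\qquad\text{for all $n$ and $i$.}
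\end{equation}

\emph{Choice of constants.} Fix $K_0$ with $|W_n(j)|\le K_0M_n(j)^{1/4}$ for all $n$ and $j$. There are $n_0$ and $\Lambda_0$ such that, for all $n\ge n_0$, $\Lambda\ge\Lambda_0$, and $j=(s,a)$,
\begin{equation}\label{eq-absorb}
 \tilde H_n(j)\le H_n(j)+\tfrac{\tm}2,\qquad |N^g_n(j)|+\Lambda\Psi_n(j)^{3/4}\le\Lambda\big(\psi(s)\tilde H_n(j)\big)^{3/4}.
\end{equation}
If $j$ is not branching, the second inequality follows from $N^g(j)=N^\psi(j)=0$ and \eqref{eq-psi}. If $j$ is branching, it follows from Lem.~\ref{lem-N}, which gives $\Psi_n(j)/\tilde H_n(j)\to\psi_j<\psi(s)$ and $|N_n^g(j)|\le K\tilde H_n(j)^{3/4}$.

Since $w\to\infty$, we can next choose $n_1$ such that every update with $n\ge n_1$ has $\sigma_n(i,j)\ge n_0$ for all $j$, $w\ge\tm$, and
\begin{equation}\label{eq-pen}
 \max_{a\in\A}\big\{Q^*(s,a)-w\,(g(s)-g_{(s,a)})\big\}=v^*(s)\qquad\text{for all }s\in\S .
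\end{equation}
Finally, take $\Lambda\ge\Lambda_0\vee(4K_0/\tm)$ so large that \eqref{eq-ind} holds for $n\le n_1$.

\emph{Induction step.} Let $n\ge n_1$, assume \eqref{eq-ind} up to iteration $n$, and consider an update of $i$. For $j=(S,a)$, put
\[
 \theta_j:=w/\hat H(j),\qquad e_j:=|\hat W(j)|+|\hat N^g(j)|+\Lambda\hat\Psi(j)^{3/4}.
\]
By \eqref{eq-read}, $\theta_j\in(0,1]$. By the induction hypothesis,
\[
 (Q^*(j)-c)-e_j\le\hat X(j)\le(Q^*(j)+c)+e_j .
\]
The interval $[Q^*(j)-c,\,Q^*(j)+c]$ contains $0$, so multiplication by $\theta_j$ maps it into itself. Hence
\begin{equation}\label{eq-shrink}
 |\theta_j\hat X(j)-Q^*(j)|\le c+\theta_je_j .
\end{equation}
This holds however small $\theta_j$ is, which is why the durations of different pairs need not be comparable. Using \eqref{eq-absorb} and $\theta_jx^{3/4}\le(\theta_jx)^{3/4}$, we get
\begin{equation}\label{eq-ej}
 \theta_je_j\le K_0w^{-1/4}+\Lambda\big(\psi(S)(w+\tfrac{\tm}2)\big)^{3/4}\le\Lambda\big(\psi(S)(w+t_i)\big)^{3/4}.
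\end{equation}
The last step uses $\psi\ge1$, $\Lambda\ge4K_0/\tm$, and, for $w\ge\tm$,
\[
 (w+\tm)^{3/4}-(w+\tfrac{\tm}2)^{3/4}\ge\tfrac38\tm(2w)^{-1/4}\ge\tfrac14\tm w^{-1/4}.
\]

Now $\theta_j\hat X(j)=w(\hat G(j)-g_j)$, so
\[
 w(\rho-g(S))=\max_{j\in\{S\}\times\A}\big\{\theta_j\hat X(j)-w\,(g(S)-g_j)\big\}.
\]
Comparing this with \eqref{eq-pen} and applying \eqref{eq-shrink}--\eqref{eq-ej} yields
\[
 |w(\rho-g(S))-v^*(S)|\le c+\Lambda\big((w+t_i)\psi(S)\big)^{3/4}.
\]
By \eqref{eq-targets} and the concavity of $x^{3/4}$, \eqref{eq-ind} holds at iteration $n+1$.

\emph{Conclusion.} Since $H_n(i)\to\infty$ and $\tilde H_n(i)/H_n(i)\to1$, \eqref{eq-ind} and Lem.~\ref{lem-N} give $|X_n(i)|\le KH_n(i)^{3/4}$. Thus $|G_n(i)-g_i|\le KH_n(i)^{-1/4}\le KM_n(i)^{1/4}$.
\end{proof}

\subsubsection{Convergence of the Value Tables}\label{sec-LQ}

The margin must remove errors made early on, in addition to offsetting new ones. The following lemma shows that a margin of $\tau m$ suffices for this on any admissible schedule. It takes the place of a contraction argument.

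\begin{lemma}\label{lem-push}
Suppose that a process $Z$ eventually has target at most $\max_{a\in\A}\hat Z(S,a)^+-\tau m$. Then $\limsup_nZ_n\le0$.
\end{lemma}

\begin{proof}
Let the bound hold from iteration $n_1$ on. For $\Lambda>0$, the function $\phi(x):=\ln(1+\Lambda x)$ is nonnegative, increasing, and concave on $[0,\infty)$, and
\[
 \phi(m)-\phi\Big(\frac m{1+\tau m}\Big)=\ln\frac{(1+\Lambda m)(1+\tau m)}{1+\tau m+\Lambda m}\le\ln(1+\tau m)\le\tau m .
\]
Choose $\Lambda$ so large that $Z_n(i)\le\phi(M_n(i))$ for all $i$ and $n\le n_1$. If this inequality holds up to iteration $n\ge n_1$, then $\hat Z(S,a)^+\le\phi(m)$ for all $a$, and
\[
 Z_{n+1}(i)\le(1-\alpha)\phi(M_n(i))+\alpha\,\phi\Big(\frac m{1+\tau m}\Big)\le\phi(M_{n+1}(i)).
\]
It therefore holds for all $n$, and $M_n\to0$ gives the result.
\end{proof}

By Prop.~\ref{prp-G}, $|\hat G(S,a)-g_{(S,a)}|\le Km^{1/4}$ for all $a$. Since $m\to0$ and $0<\beta<\frac14$, the tolerance $m^\beta$ tends to $0$ and eventually exceeds $2Km^{1/4}$. Hence eventually $B=\A_*(S)$. For the same reason, $B_n(s)=\A_*(s)$ for all $s$ and large $n$. Moreover, for any fixed $K'<\infty$ and $\epsilon>0$, eventually
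\begin{align}
 &|G_n(i)-g_i|\,\tau+K'm^{1/4}+\tau m\le b,\label{eq-big}\\
 &|G_n(i)-g_i|\,\tau+b\le\epsilon(1+\tau).\label{eq-small}
\end{align}
Let $\ell^*:=0\wedge v_{L^*}$, and note that $\ell^*\le v^*$. We prove Thm.~\ref{thm-main}(ii) in four steps.

\smallskip
\emph{Step 1: $\liminf_nL_n\ge L^*$.} The function $f_i:=R-g_i\tau+\ell^*(S)$ has $\E_i[f_i]=L^*(i)$. The process $Z_n(i):=L^*(i)+W_n^{f_i}(i)-L_n(i)$ therefore has target
\[
 (G_n(i)-g_i)\tau+\ell^*(S)-\ell-b .
\]
Once $B=\A_*(S)$, \eqref{eq-read} gives
\[
 \ell^*(S)-\ell\le\max_a\big(L^*(S,a)-\hat L(S,a)\big)^+\le\max_a\hat Z(S,a)^++Km^{1/4}.
\]
By \eqref{eq-big}, Lem.~\ref{lem-push} applies. Since $W_n^{f_i}(i)\to0$, the claim follows.

\smallskip
\emph{Step 2: $\limsup_nL_n\le L^*$.} Let $\bar L:=\limsup_nL_n$. Since $\ell\le0$, \eqref{eq-small} and Lem.~\ref{lem-noise}(ii) give $\bar L\le\bar r$. With Step 1, this shows that $\bar L$ is finite. Let $\epsilon>0$. By Assum.~\ref{cond-del}, eventually $\ell\le(0\wedge v_{\bar L}(S))+\epsilon$, so the target of $L$ is eventually at most
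\[
 R-g_i\tau+(0\wedge v_{\bar L}(S))+\epsilon(2+\tau).
\]
Applying Lem.~\ref{lem-noise}(ii) and letting $\epsilon\downarrow0$ gives $\bar L\le\T_0(\bar L)$. By Prop.~\ref{prp-sol}(i), $\bar L\le L^*$. Thus $L_n\to L^*$, and $\ell-\ell^*(S)\to0$ along the updates.

\smallskip
\emph{Step 3: $\limsup_nQ_n\le Q^*$.} Now let $f_i:=R-g_i\tau+v^*(S)$, so that $\E_i[f_i]=Q^*(i)$. For $\epsilon>0$, the process $Z_n(i):=Q_n(i)-Q^*(i)-W_n^{f_i}(i)-\epsilon$ has target
\[
 (g_i-G_n(i))\tau-b+\Big[\big(\ell\vee\max_{a\in B}\hat Q(S,a)\big)-v^*(S)-\epsilon\Big].
\]
Eventually $\ell\le v^*(S)+\epsilon$ and $B=\A_*(S)$. By \eqref{eq-read}, the term in square brackets is then at most $\max_a\hat Z(S,a)^++Km^{1/4}$. From \eqref{eq-big} and Lem.~\ref{lem-push}, we obtain $\limsup_nQ_n(i)\le Q^*(i)+\epsilon$, and $\epsilon$ is arbitrary.

\smallskip
\emph{Step 4: $\liminf_nQ_n\ge Q^*$.} Let $\underline Q:=\liminf_nQ_n$. For every $\epsilon>0$, Step 2 and \eqref{eq-small} show that the target of $Q$ is eventually at least $R-g_i\tau+\ell^*(S)-\epsilon(2+\tau)$. Lemma~\ref{lem-noise}(ii) gives $\underline Q\ge L^*$, so $\underline Q$ is finite by Step 3. By Assum.~\ref{cond-del}, the target is also eventually at least $R-g_i\tau+v_{\underline Q}(S)-\epsilon(2+\tau)$. Hence $\underline Q\ge\T(\underline Q)$, and Prop.~\ref{prp-sol}(ii) gives $\underline Q\ge Q^*$.

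\smallskip
It remains to prove part (iii). Since $Q_n\to Q^*$ and $B_n(s)=\A_*(s)$ for large $n$, every greedy action $a$ at $s$ satisfies
\begin{equation}\label{eq-greedy}
 a\in\A_*(s)\quad\text{and}\quad Q^*(s,a)=v^*(s)
\end{equation}
once $n$ is large enough. Policies composed of such actions are optimal, as recalled in Sec.~\ref{sec-smdp}. \qed

\subsection{Proof of Corollary~\ref{cor-online}}

Let $\F_n$ describe the history up to and including the choice of $a_n$. Here $g$ is constant and Thm.~\ref{thm-main} applies. Write
\[
 R_{n+1}-g\tau_{n+1}=\xi_{n+1}+\big[Q^*(s_n,a_n)-v^*(s_n)\big]+\big[v^*(s_n)-v^*(s_{n+1})\big],
\]
where $\xi_{n+1}:=R_{n+1}-g\tau_{n+1}+v^*(s_{n+1})-Q^*(s_n,a_n)$. The $\xi_n$ are martingale differences with bounded variances, so their partial sums are $o(n)$ a.s. The first bracket is bounded and, by \eqref{eq-greedy}, vanishes outside a set of iterations of density zero. The second bracket telescopes. Thus $\sum_{k\le n}(R_k-g\tau_k)=o(n)$ a.s. The martingale strong law also gives $\liminf_nn^{-1}\sum_{k\le n}\tau_k\ge\tm$ a.s., and the result follows. \qed

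\subsection{Proof of Theorem~\ref{thm-neg}}

We use long blocks of small steps to reproduce undamped value iteration on a periodic MDP. That periodicity can make the greedy policies of value iteration suboptimal infinitely often was observed by Lanery \cite{Lan67}. For failures of other nonexpansive iterations under total asynchrony, see \cite[Chap.~7]{BeT89}.

The states are $1,\dots,6$. We denote by $ss'$ the pair that moves deterministically from $s$ to $s'$. The pairs and their rewards are
\[
\begin{array}{c|rrrrrrrr}
 \text{pair}&12&23&34&41&52&56&65&16\\ \hline
 \text{reward}&1&-1&-1&1&1&-1&0&-3
\end{array}
\]
(Actions can be duplicated to give all states the same action set.) This MDP is communicating. The cycle through $1,2,3,4$ has mean reward $0$, and the other two simple cycles have mean reward $-\frac12$, so $g=0$. Every AOE solution has $q(56)=v_q(5)-1$, and hence $q(56)=q(52)-1$. A stationary policy that uses $56$ has reward rate $-\frac12$ from state $5$. Both assertions of the theorem therefore follow if
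\begin{equation}\label{eq-goal}
 Q_n(56)-Q_n(52)\ge\tfrac12\qquad\text{for infinitely many }n .
\end{equation}

Every pair joins an odd state and an even state. Divide the iterations into consecutive blocks $k=1,2,\dots$. In odd blocks, update all pairs that start at odd states. In even blocks, update all the other pairs. Pairs updated together have the same stepsize. Let $\epsilon_k$ be the product of the factors $1-\bar\alpha_{\nu(n,i)}$ over block $k$. Since $\sum_k\bar\alpha_k=\infty$, we can make the blocks so long that $\sum_k\epsilon_k\le\frac1{12}$.

Center the values by subtracting $\frac12(Q(12)+Q(34))$ from the pairs that start at odd states, and $\frac12(Q(23)+Q(41))$ from the others. The centered values are determined by
\[
 z=(z_{12},z_{52},z_{56},z_{16};\,z_{23},z_{65}),
\]
and $\rho_n$ cancels from their recursion. The values read during a block stay fixed throughout it. Thus block $k$ replaces each updated coordinate by $\epsilon_k$ times its old value plus $1-\epsilon_k$ times a target. In odd blocks, the targets of $(z_{12},z_{52},z_{56},z_{16})$ are
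\[
 (1+z_{23},\ 1+z_{23},\ -1+z_{65},\ -3+z_{65}).
\]
In even blocks, provided that $z_{16}\le z_{12}$, the targets of $(z_{23},z_{65})$ are
\[
 (-1-z_{12},\ z_{52}\vee z_{56}).
\]
These maps are nonexpansive in $\|\cdot\|$. With all $\epsilon_k$ replaced by $0$, they generate from $p^0=0$ the sequence
\begin{align*}
 p^1&=(1,1,-1,-3;\ 0,0),& p^2&=(1,1,-1,-3;\ -2,1),\\
 p^3&=(-1,-1,0,-2;\ -2,1),& p^4&=(-1,-1,0,-2;\ 0,0),
\end{align*}
and $p^{k+4}=p^k$ for $k\ge1$.

Let $z^k$ be the actual vector after block $k$. Since $\|p^k-p^{k-1}\|\le3$, induction gives
\[
 \|z^k-p^k\|\le\|z^{k-1}-p^{k-1}\|+3\epsilon_k\le3\sum_{l\le k}\epsilon_l\le\tfrac14 .
\]
The proviso $z_{16}\le z_{12}$ holds at each even step of this induction, because $p^k_{12}-p^k_{16}\ge1$ for $k\ge1$. For $k\equiv3\pmod4$, we obtain $z^k_{56}-z^k_{52}\ge\frac12$, which proves \eqref{eq-goal}.

If $\bar\alpha_k=\frac1{k+1}$, let block $k$ end when its pairs have been updated $(k+12)!$ times in total. Then $\epsilon_1=\epsilon_2=0$ and $\epsilon_k=\frac1{(k+11)(k+12)}$ for $k\ge3$, so $\sum_k\epsilon_k=\frac1{14}$. During block $k\ge3$, the update counts of the two groups sum to $n$ and differ by a factor of at most $k+12$. Also, $\ln n\ge\ln((k+11)!)\ge k+13$. Hence $\nu(n,i)\ge n/(k+13)\ge n/\ln n$. \qed

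\section{Discussion}\label{sec-disc}

We have shown that every finite average-reward SMDP can be solved by a model-free iteration under the stepsize and delay conditions that suffice for discounted Q-learning. Some restriction on asynchrony is unavoidable for RVI Q-learning, but the average-reward criterion itself requires none.

Two limitations remain. First, our results are asymptotic. The margin vanishes slowly, the exponent $\frac14$ has not been optimized, and we make no claim of sample efficiency. It would be useful to have one algorithm that converges on all schedules and matches the best known rates on balanced ones. Second, when the optimal reward rate depends on the state, our algorithm reads one global quantity, the largest entry of $M$, possibly with delay. We do not know whether a purely local rule with a fixed number of tables exists in that case.

\end{document}
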